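\documentclass[11pt]{article}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Look}{\ensuremath{\mathtt{Look}}}
\newcommand{\Pred}{\ensuremath{\mathtt{Pred}}}
\newcommand{\Draft}{\ensuremath{\mathtt{Draft}}}
\newcommand{\Track}{\ensuremath{\mathtt{Track}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\regret}{\operatorname{regret}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Lipschitz Online Problems with a Vanishing Regret:\\
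Predictors versus Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{explicit predictor} announces in advance a guess for all $T$ requests
of an online problem. Emek, Kutten, and Shi proved that paging can be solved
with regret $o(T)$ with respect to the offline optimum whenever one of several
such predictors makes $o(T)$ errors, and asked whether other online problems
behave in the same way.

This paper gives a necessary and sufficient condition. It covers every
\emph{Lipschitz} problem, meaning a problem with finitely many requests and a
fixed finite answer set in which changing one answer changes the cost by a
bounded amount. Such a problem admits a vanishing regret with every
subexponential number of predictors if and only if, for every
$\varepsilon > 0$, it can be solved with regret $\varepsilon T$ using no
predictors and a \emph{lookahead} that does not depend on $T$. More generally,
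the limiting worst-case time-average regrets of the two models are equal.

If the cost is governed by finitely many running sums, then the same condition
characterizes a vanishing regret with every \emph{fixed} number of predictors.
For the allocation problems in this class, such as AdWords with a fixed number
of advertisers and bin packing with bounded integer sizes, the worst-case
benefit of the predictors per round tends to zero as their number grows, even
if one of them is perfect. All results concern randomized algorithms with no
bound on their running time.
\end{abstract}

\section{Introduction} \label{section:intro}

A system that has to act before it sees its entire input can often consult
several forecasts of this input, without knowing which of them to trust. For
the paging problem, Emek, Kutten, and Shi \cite{EKS21} showed that one good
forecast in the collection is enough to match the offline optimum up to lower
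order terms. The aim of the current paper is to determine which online problems
have this property.

We use the language of request-answer games \cite{BBKTW94}. An \emph{online
problem} $\cP$ has a finite set $A$ of \emph{answers}. For every horizon
$T \in \mathbb{Z}_{>0}$, it specifies a finite set $\Sigma$ of \emph{requests},
which may depend on $T$, and a function
$\cost : \Sigma^{T} \times A^{T} \to \mathbb{R}$. In round $t \in [T]$, an
online algorithm receives the request $\sigma_{t}$ and commits to an answer
$a_{t}$. Algorithms know $T$ and may be randomized, and the request sequence
$\sigma$ is chosen obliviously of their coins.

\subparagraph*{Lipschitz Problems.}
Problem $\cP$ is \emph{$L$-Lipschitz} if
\[
|\cost(\sigma, a) - \cost(\sigma, a')| \, \leq \, L \cdot \Ham(a, a')
\]
for all $T$, $\sigma \in \Sigma^{T}$, and $a, a' \in A^{T}$, where $\Ham$ is
the Hamming distance. It is \emph{Lipschitz} if this holds for some constant
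$L$. The condition says that no single decision is catastrophic. The cost need
not be a sum over the rounds, and it may depend on the requests in an arbitrary
way. If changing one request also changes the cost by at most $L$, then $\cP$
is \emph{strongly $L$-Lipschitz}.

\subparagraph*{Regret.}
Let $\OPT(\sigma) = \min_{a} \cost(\sigma, a)$ and
\[
\regret(\sigma, a) \, = \, \cost(\sigma, a) - \OPT(\sigma) \, .
\]
The regret of an algorithm on $\sigma$ is the expectation of this quantity over
its answers $a$. For an $L$-Lipschitz problem it lies in $[0, LT]$.

\subsection{Predictions and Lookahead} \label{section:models}

\subparagraph*{Explicit Predictors.}
In the model of \cite{EKS21}, the algorithm is handed a list of $M$ sequences
$\pi^{1}, \dots, \pi^{M} \in \Sigma^{T}$ before the first round. Predictor $j$
makes $\Ham(\pi^{j}, \sigma)$ \emph{errors}. Let $R_{T}(M, \eta)$ be the
smallest $r$ such that for every list of $M$ predictors, some online algorithm
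has regret at most $r$ on every $\sigma$ on which some predictor makes at most
$\eta$ errors. This quantity is non-decreasing in $M$ and $\eta$. We say that
$\cP$ \emph{admits a vanishing regret with $M = M(T)$ predictors} if
$R_{T}(M, \eta) = o(T)$ for every function $\eta = o(T)$. Paging has this
property for every $M = 2^{o(T)}$ \cite{EKS21}, and that paper proposes the
following as a research direction.

\begin{quote}
Which online problems admit a vanishing regret with explicit predictors?
\end{quote}

\subparagraph*{Lookahead.}
Our answer is phrased in terms of an older resource. An algorithm with
\emph{lookahead} $w$ has no predictors, but sees
$\sigma_{t + 1}, \dots, \sigma_{\min\{t + w, T\}}$ before it chooses $a_{t}$.
Let $\Lambda_{T}(w)$ be the smallest worst-case regret of such an algorithm, so
that $\Lambda_{T}(0)$ is the optimal regret of an ordinary online algorithm.
Since $\Lambda_{T}(w)$ is non-increasing in $w$, we can define the
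\emph{lookahead rate} of $\cP$ as
\[
\rho \, = \, \lim_{w \to \infty} \, \limsup_{T \to \infty} \,
\frac{\Lambda_{T}(w)}{T} \, .
\]
The two resources look quite different. A list of predictors may leave the very
next request in doubt, yet it confines the entire future to a small set of
possibilities. Lookahead is exact about the next $w$ requests and silent about
all later ones.

\subparagraph*{Finite Dimension.}
In many problems, the answers affect the cost only through a few counters. We
say that $\cP$ has \emph{dimension $d$ with constant $L$} if for every $T$,
there exist an answer $a_{0}$ and a map
$g : \Sigma \times A \times A \to \mathbb{R}^{d}$ of Euclidean norm at most
$1$, such that the running sums
$G_{t}(\sigma, a) = \sum_{s = 1}^{t} g(\sigma_{s}, a_{s - 1}, a_{s})$ satisfy
\begin{equation} \label{equation:dimension}
|\cost(\sigma, a) - \cost(\sigma, a')|
\, \leq \,
L \cdot \max_{t \in [T]} \| G_{t}(\sigma, a) - G_{t}(\sigma, a') \|
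\end{equation}
for all $\sigma, a, a'$. If such $d$ and $L$ exist, then $\cP$ has \emph{finite
dimension}, and it is $4L$-Lipschitz. If moreover $g$ does not depend on the
previous answer $a_{s - 1}$, then $\cP$ is an \emph{allocation problem}.
Section~\ref{section:examples} shows that finite metrical task systems have
finite dimension. It also shows that AdWords, load balancing, and bin packing
are allocation problems once the number of advertisers, the number of machines,
and the integer bin capacity, respectively, are fixed.

\subsection{Our Contribution} \label{section:contribution}

The main result is that subexponentially many predictors are worth exactly as
much as a long constant lookahead.

\begin{theorem} \label{theorem:main}
Let $\cP$ be a Lipschitz problem with lookahead rate $\rho$. For all functions
$M = 2^{o(T)}$ and $\eta = o(T)$,
\[
\limsup_{T \to \infty} \frac{R_{T}(M, \eta)}{T} \, \leq \, \rho \, ,
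\]
and for some $M = 2^{o(T)}$, equality holds already with $\eta = 0$. In
particular, $\cP$ admits a vanishing regret with every subexponential number of
predictors if and only if $\rho = 0$.
\end{theorem}

The Lipschitz assumption cannot be omitted. If the cost is $T$ when
$a_{1} \neq \sigma_{2}$ and $0$ otherwise, with $A = \Sigma = \{0, 1\}$, then
$\Lambda_{T}(1) = 0$ and $R_{T}(2, 0) = T / 2$.

Theorem~\ref{theorem:main} is derived from two simulations that are valid for
every horizon. Throughout, $\log$ has base $2$.

\begin{theorem} \label{theorem:exchange}
For every $L$-Lipschitz problem and all integers $T, w, M \geq 1$,
$\eta \geq 0$, and $N \geq 2$,
\begin{align}
R_{T}(M, \eta)
& \, \leq \,
\Lambda_{T}(w) + \tfrac{5}{2} L w \, (\eta + \log M) \, ,
\label{equation:upper} \\
\Lambda_{T}(w)
& \, \leq \,
R_{T}\big( N^{\lceil T / w \rceil}, 0 \big)
+ L T \cdot \frac{\sqrt{w \ln |A|}}{\sqrt{N} - 1} \, .
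\label{equation:lower}
\end{align}
\end{theorem}

Fix $L$, $|A|$, and $\varepsilon > 0$, let $2 \leq w \leq T$, and ignore an
additive $\varepsilon T$. The theorem then says that a list containing a
perfect predictor is at least as useful as lookahead $w$ if
$\log M \leq c T / w$. In the worst case, it is no more useful if
$\log M \geq C (T / w) \log w$. Here $c$ and $C$ are positive constants.

Inequality~\eqref{equation:upper} follows from standard online learning tools,
and our main technical contribution is \eqref{equation:lower}. To prove it, we
take a request distribution that is hard for lookahead $w$ and sample from it a
tree of scenarios that splits into $N$ branches every $w$ rounds. The
root-to-leaf paths serve as the predictors. The difficulty is to keep $N$
independent of $T$. A union bound over the past answers calls for
$N = \Omega(T)$, and then for constant $w$ the number of predictors is
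superexponential.

We argue instead that although the algorithm knows the whole tree, little of
this knowledge can enter its answers. The information that its answers carry
about later requests shrinks by a factor of $N$ at each level of the tree.
Consequently, a lookahead algorithm can maintain a \emph{draft} of these
answers and revise it as requests arrive, in such a way that the revisions
rarely touch an answer that has already been given.

For problems of finite dimension, a constant number of predictors is already
almost as hard as a subexponential one.

\begin{theorem} \label{theorem:fixed}
Let $\cP$ have finite dimension and lookahead rate $\rho$. For every fixed
$M \geq 4$ and every $\eta = o(T)$,
\[
\rho - O\left( \sqrt{\frac{\log \log M}{\log M}} \right)
\, \leq \,
\limsup_{T \to \infty} \frac{R_{T}(M, \eta)}{T}
\, \leq \, \rho \, ,
\]
where the hidden constant depends only on $d$ and $L$. In particular, $\cP$
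admits a vanishing regret with every fixed number of predictors if and only if
$\rho = 0$. If $\cP$ is an allocation problem, then
$\rho = \limsup_{T \to \infty} \Lambda_{T}(0) / T$.
\end{theorem}

Thus, an allocation problem admits a vanishing regret with every fixed number
of predictors only if it admits one without any predictions.

The theorems above also show that the limiting rate is insensitive to how the
predictors are accessed. Their lower bounds apply to algorithms that read all
predictions in advance, whereas the following analog of the bandit access model
of \cite{EKS21} suffices to attain $\rho$.

\begin{corollary} \label{corollary:bandit}
Let $\cP$ be a Lipschitz problem, let $M = o(T)$ and $\eta = o(T)$, and let
$h(T) \geq 1$ tend to infinity arbitrarily slowly. There is an algorithm that
queries one predictor per round, asks only about the next $h(T)$ requests, and
has regret at most $(\rho + o(1)) T$ whenever one of the $M$ predictors makes
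at most $\eta$ errors.
\end{corollary}

The algorithms behind these results use $\eta$ only to tune $w$. For strongly
Lipschitz problems, which include all examples of
Section~\ref{section:examples}, the upper bounds of Theorems~\ref{theorem:main}
and~\ref{theorem:fixed} are attained without any knowledge of $\eta$
(Lemma~\ref{lemma:strong}).

Finally, each half of Theorem~\ref{theorem:exchange} is essentially optimal.

\begin{theorem} \label{theorem:tight}
Let $w \geq 32$ and $T \geq 3w$. Each of the following holds for some
$1$-Lipschitz cost function with $A = \Sigma = \{0, 1\}$.
\begin{enumerate}
\item $\Lambda_{T}(w) = 0$, and $R_{T}(2^{m}, \eta) \geq w (\eta + m) / 2$
whenever $(\eta + m + 1) w \leq T$.
\item $\Lambda_{T}(w) \geq T / 96$, and
$R_{T}(M, 0) \leq w \log M / \log (w / 16)$ for every $M$. If $T < 6w$, then
also $R_{T}(M, \eta) \leq 2 \eta$ for every $M \leq w / 16$.
\end{enumerate}
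\end{theorem}

The first item matches \eqref{equation:upper} up to a constant factor. The
second shows that $N = w^{\Omega(1)}$ is needed to bring the last term of
\eqref{equation:lower} below $T / 200$, so the factor $\log w$ between the two
simulations is inherent. With $w = \lfloor T / 3 \rfloor$, it also gives a
Lipschitz problem that has $\rho > 0$ and admits a vanishing regret with every
fixed number of predictors. Hence Theorem~\ref{theorem:fixed} does not extend
to all Lipschitz problems.

\subsection{Related Work and Discussion} \label{section:related}

For paging with a cache of size $k$, the regret bound of \cite{EKS21} is
$O(\eta + k + \sqrt{T k \log M})$. Eli\'{a}\v{s}, Kaplan, Mansour, and Moran
\cite{EKMM24} improve it to the optimal $O(\eta + k \log M)$, and also study
load balancing and non-clairvoyant scheduling with a finite class of
hypotheses. Multiple predictions have further been considered for ski rental
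\cite{GP19}, covering problems \cite{AGKP22}, matching and scheduling
\cite{DILMV22}, and metrical task systems \cite{ACEPS23, CE25}. Each of these
papers deals with particular problems. Our general bounds do not improve the
known ones for paging.

Sufficient conditions of wider scope are known. Blum and Burch \cite{BB00}
combine algorithms for any metrical task system of bounded diameter, and the
positive answer for these systems can be deduced from their work. The
\emph{chasability} condition of Emek, Lavi, Niazadeh, and Shi \cite{ELNS20}
makes it possible to compete with a finite class of policies in a stateful
environment. To the best of our knowledge, no general necessary condition was
known for the explicit predictors model.

A constant lookahead does not improve the competitive ratio of server problems,
because the adversary can repeat each request \cite{BB94}. Repetition lengthens
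the sequence, so this argument does not apply to the time-average regret. The
result closest in spirit to ours is due to Mikkelsen \cite{Mik16}, who proves
for a large class of problems that $o(T)$ bits of advice are exactly as useful
as randomization. There, the algorithm \emph{has} $o(T)$ bits of information on
the input, whereas here it \emph{lacks} $o(T)$ bits.

Our proofs use several known ideas. Section~\ref{section:upper} runs the
weighted majority algorithm \cite{LW94} in interleaved copies, as Weinberger
and Ordentlich \cite{WO02} do for delayed prediction. Sampled scenario trees
are standard in planning and in multistage stochastic programming
\cite{KMN02, Sha06, PP26}. The classic analyses \cite{KMN02, Sha06} accumulate
one sampling error per stage and use a branching factor that grows with the
depth. The averaging step in Lemma~\ref{lemma:one-step} is the one that
underlies round elimination in communication complexity \cite{MNSW98, SV08}.
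The drafts are revised by means of maximal agreement couplings \cite{Vol16}.
The steering rule of Section~\ref{section:fixed} goes back to Blackwell's
approachability theorem \cite{Bla56} and to the extremal shift method for
differential games \cite{KS88}.

Our results concern minimax values. They do not provide efficient algorithms,
and a particular list of predictors may be far more helpful than the worst one.
We also do not treat predictors of next arrival times, the second type studied
in \cite{EKS21}.

\subsection{Paper's Organization}

Section~\ref{section:examples} places some classic problems in our framework.
Inequality~\eqref{equation:upper} and Corollary~\ref{corollary:bandit} are
established in Section~\ref{section:upper}. Section~\ref{section:lower}
contains the main argument, which gives \eqref{equation:lower} and
Theorem~\ref{theorem:main}. Theorem~\ref{theorem:fixed} is proved in
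Section~\ref{section:fixed} and Theorem~\ref{theorem:tight} in
Appendix~\ref{section:tight}.

\section{Modeling Classic Problems} \label{section:examples}

Our definition of an online problem has no feasibility constraints. This
section shows how such constraints are absorbed in the cost without changing
the optimal regret. In each example, the cost is a Lipschitz function of the
running sums alone, so the problem is also strongly Lipschitz.

\subparagraph*{Metrical Task Systems.}
Let $(A, \dist)$ be a finite metric space of diameter $\Delta > 0$ with an
initial state $a_{0}$, and let $\Sigma$ be a finite set of tasks
$c : A \to [0, \infty]$, each with minimum $0$. Round $t$ costs
$\dist(a_{t - 1}, a_{t}) + \sigma_{t}(a_{t})$. This covers paging, weighted
paging, and $k$-server on a finite metric.

Replace each task $c$ by
$\bar{c}(x) = \min_{x'} \{ c(x') + 2 \dist(x, x') \} \leq 2 \Delta$. No
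algorithm pays more after the replacement, since $\bar{c} \leq c$. Conversely,
an algorithm for the new tasks can be run on the old ones at no extra cost, by
serving each task at the minimizing state $x'$. Hence $\OPT$, $R_{T}$, and
$\Lambda_{T}$ are unchanged. Taking $g$ to be the cost of a round divided by
$3 \Delta$ shows that the dimension is $1$. An algorithm that serves each block
of $w$ rounds optimally from its current state loses at most $\Delta$ per
block. Therefore $\Lambda_{T}(w) \leq \Delta \lceil T / w \rceil$ and
$\rho = 0$.

\subparagraph*{AdWords and Load Balancing.}
Let $A = [m]$, let $\Sigma \subset [0, 1]^{m}$ be finite, and let
$g(\sigma_{t}, a_{t})$ be the vector $\sigma_{t}$ with all coordinates other
than $a_{t}$ set to zero. The makespan on $m$ unrelated machines is
$\max_{i} G_{T}(i)$. AdWords with budgets $u_{1}, \dots, u_{m}$, which may
depend on $T$, has the cost $-\sum_{i} \min\{u_{i}, G_{T}(i)\}$. Both are
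allocation problems of dimension $m$.

For an instance with $\rho > 0$, take two advertisers with budgets $T / 2$ and
issue $T / 2$ requests $(1, 1)$, followed by $T / 2$ copies of either $(1, 0)$
or $(0, 1)$. The regrets of any online algorithm on these two sequences sum to
at least $T / 2$, so $R_{T}(2, 0) \geq T / 4$ for even $T$.

\subparagraph*{Bin Packing.}
Let the bins have integer capacity $C$ and let $\Sigma = \{0, \dots, C\}$,
where items of size $0$ are ignored. The answer $\ell \in \{0, \dots, C - 1\}$
names the level of the bin that receives an item of size $s$. It is read as
$0$, meaning a new bin, if $\ell + s > C$. If no bin of level $\ell$ is
available, then a new bin is opened and regarded as being filled up to $\ell$.
In this way every answer sequence gives a legal online packing, and every legal
packing is obtained, up to the choice among bins of equal level.

Let $z_{\ell}(t)$ be the number of rounds up to $t$ that produce level $\ell$
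minus the number that name it. The number of bins opened for lack of a bin of
level $\ell$ is the largest deficit of $z_{\ell}$, so the total number of bins
is $\sum_{\ell < C} \max_{0 \leq t \leq T} (-z_{\ell}(t))$. Taking
$G_{t} = z(t) / \sqrt{2}$ shows that this is an allocation problem of dimension
$C + 1$.

\section{Simulating Lookahead with Predictors} \label{section:upper}

Fix $w \geq 1$ and an algorithm \Look{} with lookahead $w$ and worst-case
regret $\Lambda_{T}(w)$. The \emph{window} of round $t$ is
$W_{t} = (\sigma_{t + 1}, \dots, \sigma_{\min\{t + w, T\}})$.

\begin{lemma} \label{lemma:windows}
Let $\cP$ be $L$-Lipschitz. Any online procedure that guesses $W_{t}$ in each
round $t$ yields an online algorithm whose regret on $\sigma$ is at most
$\Lambda_{T}(w) + L m$, where $m$ is the expected number of wrong guesses on
$\sigma$.
\end{lemma}

\begin{proof}
Draw the coins of \Look{} in advance. Its answer in round $t$ is then a
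function of $\sigma_{1}, \dots, \sigma_{t}$ and $W_{t}$. Evaluate this function
on the true prefix and the guessed window. The resulting answers differ from
those of \Look{} on $\sigma$ only in the rounds with a wrong guess.
\end{proof}

\subsection{Full Information Access}

The weighted majority rule \cite{LW94} gives each of $M$ experts weight $1$,
follows a guess of maximum total weight, and halves the weight of every expert
that turns out to be wrong. When the rule errs, the correct value has at most
half of the weight, so the total weight is multiplied by at most $3 / 4$. If
the rule errs $m$ times and some expert errs $e$ times, then
$2^{-e} \leq M (3 / 4)^{m}$, and hence
\begin{equation} \label{equation:majority}
m \, \leq \, \tfrac{5}{2} (e + \log M) \, .
\end{equation}

\begin{proof}[Proof of \eqref{equation:upper}]
Run one copy of the rule for each residue of $t$ modulo $w$, with the
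predictors as experts for $W_{t}$. The window $W_{t}$ is known in round
$t + w$, in time for the next guess of the same copy. The windows handled by
one copy are disjoint, so the best predictor is wrong on at most $\eta$ of
them. By \eqref{equation:majority}, the copies make at most
$\frac{5}{2} w (\eta + \log M)$ wrong guesses together, and
Lemma~\ref{lemma:windows} applies.
\end{proof}

\begin{lemma} \label{lemma:strong}
If $\cP$ is strongly $L$-Lipschitz, then for every $w$, there is an algorithm
that does not know $\eta$ and has regret at most
$\Lambda_{T}(w) + 5 L (\eta + (w + 1) \log M)$ whenever some predictor makes at
most $\eta$ errors.
\end{lemma}

\begin{proof}
Guess single requests, using one copy of the rule for each residue modulo
$w + 1$. The guess $\hat{\sigma}_{s}$ depends only on requests up to round
$s - w - 1$, so \Look{} can be run on $\hat{\sigma}$ and its answers can be
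used online. Each error of the best predictor affects one copy, so
\eqref{equation:majority} gives
$\Ham(\sigma, \hat{\sigma}) \leq \frac{5}{2} (\eta + (w + 1) \log M)$. The
sequence $\hat{\sigma}$ does not depend on the coins of \Look{}, and changing
one request changes $\regret$ by at most $2L$.
\end{proof}

The value of $w$ that minimizes this bound does not depend on $\eta$.

\subsection{Bandit Access}

\begin{proof}[Proof of Corollary~\ref{corollary:bandit}]
For $M$ arms and $n$ rounds with oblivious losses in $[0, 1]$, the expected
loss of the bandit algorithm \texttt{INF} exceeds that of the best arm by
$O(\sqrt{M n})$ \cite{AB09}. Run one copy of \texttt{INF} for each residue of
$t$ modulo $w$. In round $t$, take the window of the chosen predictor as the
guess, and later report loss $1$ if it was wrong and $0$ otherwise. By the
Cauchy--Schwarz inequality, the expected number of wrong guesses is at most
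$w \eta + O(\sqrt{w M T})$. Lemma~\ref{lemma:windows} bounds the regret by
$\Lambda_{T}(w) + L w \eta + O(L \sqrt{w M T})$, which is
$\Lambda_{T}(w) + o(T)$ for every fixed $w$. It remains to use the
$w \leq h(T)$ that minimizes this bound.
\end{proof}

\section{Simulating Predictors with Lookahead} \label{section:lower}

\subsection{The Random Tree Experiment} \label{section:experiment}

Fix $T$ and $w \geq 0$. There are finitely many request sequences and finitely
many deterministic algorithms with lookahead $w$. By the minimax theorem, there
is a distribution $\mu$ on $\Sigma^{T}$ under which every randomized algorithm
with lookahead $w$ has expected regret at least $\Lambda_{T}(w)$. We call such
a distribution \emph{hard}. To bound $\Lambda_{T}(w)$ from above, it suffices
to design an algorithm for inputs drawn from $\mu$.

Partition $[T]$ into $K$ consecutive \emph{blocks} and let $N \geq 2$. For a
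sequence $y$ that is split into blocks, $y_{i}$ denotes block $i$ and
$y_{\leq i} = (y_{1}, \dots, y_{i})$. Consider the following experiment.

\begin{enumerate}
\item Label the complete $N$-ary tree of depth $K$ from the top down, leaving
the root unlabeled. If the path to a node at depth $i < K$ carries the labels
$y_{\leq i}$, then its children receive independent samples from the law of
block $i + 1$ under $\mu$ given $y_{\leq i}$. Denote the labeled tree by
$\tau$.
\item The $N^{K}$ root-to-leaf paths of $\tau$ form a list of predictors. Let
$\Pred_{\tau}$ be an online algorithm with regret at most $R_{T}(N^{K}, 0)$ on
every sequence in this list.
\item Choose a uniformly random path $J = (J_{1}, \dots, J_{K}) \in [N]^{K}$
and coins $\xi$, so that $\tau$, $J$, and $\xi$ are independent. Let
$Y = (Y_{1}, \dots, Y_{K})$ be the labels along $J$, and let
$B = (B_{1}, \dots, B_{K})$ be the answers of $\Pred_{\tau}$ on $Y$ with coins
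$\xi$.
\end{enumerate}

By construction, $Y$ has law $\mu$ and
\begin{equation} \label{equation:pred}
\Ex \, \regret(Y, B) \, \leq \, R_{T}(N^{K}, 0) \, .
\end{equation}

A random variable is \emph{known at level $i$} if it is a function of
$(\tau, J_{\leq i}, \xi)$. Since $\Pred_{\tau}$ is online, both $Y_{\leq i}$
and $B_{\leq i}$ are known at level $i$. An \emph{$H$-summary} is a sequence
$Z = (Z_{1}, \dots, Z_{K})$ in which each $Z_{i}$ is known at level $i$ and
takes at most $e^{H}$ values. We take $Z = B$ in this section and a coarser
summary in Section~\ref{section:fixed}.

For $0 \leq i \leq K$, let $S_{i}$ be the array of all labels strictly below
the node $J_{\leq i}$, indexed by their positions relative to this node. Mutual
information is denoted by $I$ and measured in nats, and $\TV$ is the total
variation distance.

\subsection{Bounding the Information Leak}

\begin{lemma} \label{lemma:one-step}
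If $V$ takes finitely many values and is known at level $i < K$, then
\[
I(V; Y_{i + 1} \mid Y_{\leq i}) + I(V; S_{i + 1} \mid Y_{\leq i + 1})
\, \leq \,
\frac{1}{N} \, I(V; S_{i} \mid Y_{\leq i}) \, .
\]
\end{lemma}

\begin{proof}
Write $S_{i} = (Q_{1}, \dots, Q_{N})$, where $Q_{j}$ consists of the label of
the $j$-th child of $J_{\leq i}$ and all labels below this child. Given
$(Y_{\leq i}, J_{\leq i})$, the $Q_{j}$ are independent and have a common law
that depends only on $Y_{\leq i}$. They are therefore independent and
identically distributed given $Y_{\leq i}$ alone.

Put $U = J_{i + 1}$. Then $(Y_{i + 1}, S_{i + 1}) = Q_{U}$, and $U$ is uniform
and independent of $(V, Y_{\leq i}, S_{i})$. Since the $Q_{j}$ have the same
conditional law, $I(U; Q_{U} \mid Y_{\leq i}) = 0$. By the chain rule, the left
side of the lemma equals
\[
I(V; Q_{U} \mid Y_{\leq i})
\, \leq \,
I(V, U; Q_{U} \mid Y_{\leq i})
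\, = \,
I(V; Q_{U} \mid Y_{\leq i}, U)
\, = \,
\frac{1}{N} \sum_{j = 1}^{N} I(V; Q_{j} \mid Y_{\leq i}) \, .
\]
Given $Y_{\leq i}$, the entropy of $S_{i}$ equals the sum of the entropies of
the $Q_{j}$. Given $(Y_{\leq i}, V)$, it is at most the corresponding sum.
Subtracting gives
$\sum_{j} I(V; Q_{j} \mid Y_{\leq i}) \leq I(V; S_{i} \mid Y_{\leq i})$.
\end{proof}

The prefix $Z_{\leq s}$ may have entropy as large as $s H$. The point of the
next lemma is that its bound does not grow with $s$.

\begin{lemma} \label{lemma:decay}
For every $H$-summary $Z$ and all $1 \leq s \leq i < K$,
\[
I(Z_{\leq s}; Y_{i + 1} \mid Y_{\leq i})
\, \leq \, \frac{2 H}{N^{i + 1 - s}} \, .
\]
\end{lemma}

\begin{proof}
Let $\Phi_{i} = I(Z_{\leq i}; S_{i} \mid Y_{\leq i})$, so that $\Phi_{0} = 0$.
The entropy of $Z_{i + 1}$ is at most $H$. Hence the chain rule and
Lemma~\ref{lemma:one-step} give
\[
\Phi_{i + 1}
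\, \leq \,
I(Z_{\leq i}; S_{i + 1} \mid Y_{\leq i + 1}) + H
\, \leq \,
\Phi_{i} / N + H \, .
\]
As $N \geq 2$, it follows by induction that $\Phi_{s} \leq 2 H$ for every $s$.

The variable $Z_{\leq s}$ is known at all levels from $s$ on. Applying
Lemma~\ref{lemma:one-step} to it at levels $s, \dots, i - 1$ yields
$I(Z_{\leq s}; S_{i} \mid Y_{\leq i}) \leq \Phi_{s} / N^{i - s}$. One more
application, at level $i$, proves the claim.
\end{proof}

\subsection{Simulation by Drafts}

We now imitate a summary without access to the tree. The tool is the following
special case of \cite[Theorem~1.2]{Vol16}, whose short proof is included for
completeness. For a distribution $p$ on sequences, $p_{\leq s}$ denotes the law
of the first $s$ coordinates.

\begin{lemma}[Maximal agreement coupling] \label{lemma:coupling}
Any two distributions $p$ and $q$ on a product of $K$ finite sets have a
coupling $(X, X')$ such that
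$\Pr(X_{\leq s} \neq X'_{\leq s}) \leq \TV(p_{\leq s}, q_{\leq s})$ for all
$s \in [K]$ simultaneously.
\end{lemma}

\begin{proof}
For a prefix $x$, let $m(x)$ be the smaller of its probabilities under $p$ and
$q$. The sum of $m$ over the one-symbol extensions of $x$ is at most $m(x)$.
Process the prefixes from the longest to the empty one. At $x$, match unmatched
$p$-mass and $q$-mass of sequences that extend $x$, until the total matched
mass of these sequences is $m(x)$. In the end all mass is matched, and the
first $s$ coordinates agree with probability at least
$\sum_{|x| = s} m(x) = 1 - \TV(p_{\leq s}, q_{\leq s})$.
\end{proof}

Let $Z$ be an $H$-summary and let $y$ be in the support of $\mu$. Denote by
$p^{y, i}$ the law of the entire sequence $Z$ given $Y_{\leq i} = y_{\leq i}$.
This law is averaged over the tree, so it can be computed from $y_{\leq i}$
alone. Procedure \Draft{} reads $y$ block by block and acts as follows.

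\begin{enumerate}
\item After reading $y_{1}$, it samples a draft $D^{1}$ from $p^{y, 1}$.
\item After reading $y_{i + 1}$, it takes the coupling $(X, X')$ of $p^{y, i}$
and $p^{y, i + 1}$ from Lemma~\ref{lemma:coupling}, and samples the new draft
$D^{i + 1}$ from the law of $X'$ given $X = D^{i}$.
\item As soon as $D^{i}$ is sampled, it outputs $\hat{Z}_{i} = D^{i}_{i}$.
\end{enumerate}

Thus $\hat{Z}_{i}$ depends only on $y_{\leq i}$ and the coins of \Draft{}. A
later draft may disagree with an output that was already made. The procedure
then continues from the revised draft, which is why such disagreements do not
propagate.

\begin{lemma} \label{lemma:draft}
On input $y$, the output $\hat{Z}_{i}$ has the law of $Z_{i}$ given
$Y_{\leq i} = y_{\leq i}$. Moreover, a run of \Draft{} on $Y$ can be coupled
with $(Y, B, Z)$ so that for every $s \in [K]$,
\[
\Pr\big( \hat{Z}_{s} \neq Z_{s} \big)
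\, \leq \, \frac{\sqrt{H}}{\sqrt{N} - 1} \, .
\]
\end{lemma}

\begin{proof}
Fix $y$. By induction on $i$, the draft $D^{i}$ has law $p^{y, i}$, and
$(D^{i}, D^{i + 1})$ has the law of the coupling used in step 2. This proves
the first statement. If $\hat{Z}_{s} \neq D^{K}_{s}$, then
$D^{i}_{\leq s} \neq D^{i + 1}_{\leq s}$ for some $s \leq i < K$. Hence, on
input $y$,
\[
\Pr\big( \hat{Z}_{s} \neq D^{K}_{s} \big)
\, \leq \,
\sum_{i = s}^{K - 1} \TV\big( p^{y, i}_{\leq s}, \, p^{y, i + 1}_{\leq s} \big)
\, .
\]
Now average over $y \sim \mu$. The expected Kullback--Leibler divergence of
$p^{y, i + 1}_{\leq s}$ from $p^{y, i}_{\leq s}$ is
$I(Z_{\leq s}; Y_{i + 1} \mid Y_{\leq i})$. By the inequalities of Pinsker and
Jensen and by Lemma~\ref{lemma:decay},
\[
\Pr\big( \hat{Z}_{s} \neq D^{K}_{s} \big)
\, \leq \,
\sum_{i = s}^{K - 1}
\sqrt{\tfrac{1}{2} I(Z_{\leq s}; Y_{i + 1} \mid Y_{\leq i})}
\, \leq \,
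\sum_{r = 1}^{\infty} \sqrt{\frac{H}{N^{r}}}
\, = \,
\frac{\sqrt{H}}{\sqrt{N} - 1} \, .
\]
Finally, $p^{y, K}$ is the law of $Z$ given $Y = y$, so $(Y, D^{K})$ has the
same law as $(Y, Z)$. The coupling is obtained by setting $Z = D^{K}$ and
drawing $B$ from its conditional law given $(Y, Z)$.
\end{proof}

\subsection{Deriving the Characterization}

\begin{proof}[Proof of \eqref{equation:lower}]
Let $\mu$ be hard for lookahead $w \geq 1$. Run the experiment with
$K = \lceil T / w \rceil$ blocks of length at most $w$. The answer blocks
$Z = B$ form an $H$-summary with $H = w \ln |A|$.

An algorithm with lookahead $w$ sees all of $Y_{i}$ in the first round of block
$i$. It can therefore run \Draft{} and use $\hat{Z}_{i}$ as its answers in this
block. By Lemma~\ref{lemma:draft}, each of its $T$ answers differs from the
corresponding answer in $B$ with probability at most
$\sqrt{H} / (\sqrt{N} - 1)$. The hardness of $\mu$, the Lipschitz property, and
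\eqref{equation:pred} give
\[
\Lambda_{T}(w)
\, \leq \,
\Ex \, \regret(Y, \hat{Z})
\, \leq \,
R_{T}(N^{K}, 0) + L T \cdot \frac{\sqrt{w \ln |A|}}{\sqrt{N} - 1} \, .
\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{theorem:exchange}.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
If $\log M$ and $\eta$ are $o(T)$, then \eqref{equation:upper} gives
$R_{T}(M, \eta) \leq \Lambda_{T}(w) + o(T)$ for every fixed $w$. The upper
bound follows by letting $w \to \infty$.

For the lower bound, notice that $\limsup_{T} \Lambda_{T}(w) / T \geq \rho$ for
every $w$. Hence there are horizons $T_{2} < T_{3} < \cdots$ with
$T_{w} \geq w$ and $\Lambda_{T_{w}}(w) \geq (\rho - 1 / w) T_{w}$. Put
$M(T_{w}) = w^{2 \lceil T_{w} / w \rceil}$, and $M(T) = 1$ for all other $T$.
Then $\log M(T_{w}) \leq 4 T_{w} (\log w) / w$, so $M = 2^{o(T)}$.
Inequality~\eqref{equation:lower} with $N = w^{2}$ yields
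\[
\frac{R_{T_{w}}(M(T_{w}), 0)}{T_{w}}
\, \geq \,
\rho - \frac{1}{w} - \frac{L \sqrt{w \ln |A|}}{w - 1} \, ,
\]
and the right side tends to $\rho$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{theorem:exchange} only compares the costs of two
answer sequences on the same requests. The theorem therefore remains true if
$\OPT(\sigma)$ is replaced by any real function of $\sigma$. With the benchmark
$\alpha \cdot \OPT(\sigma)$, it transfers $\alpha$-competitiveness between the
two models, up to the stated additive terms.
\end{remark}

\section{A Fixed Number of Predictors} \label{section:fixed}

To obtain a constant number of predictors, both $K$ and $N$ must be constant.
The blocks then have length $\Theta(T)$, which raises two difficulties: their
answers carry too much information, and a short lookahead does not reveal a
whole block. Finite dimension resolves both. We summarize a block by its
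rounded contribution to the running sums, and we follow the summaries one block
late.

\begin{lemma} \label{lemma:fixed}
Let $\cP$ have dimension $d$ with constant $L$, let $K \geq 2$, and put
$M = \lceil 4 d K \ln (3 \sqrt{K}) \rceil^{K}$. For all $T \geq K^{2}$ and
$w \geq 1$,
\[
\Lambda_{T}(w) \, \leq \,
R_{T}(M, 0) + L T \left( \frac{18}{\sqrt{K}} + \frac{4}{w} \right) \, .
\]
If $\cP$ is an allocation problem, then also
$\Lambda_{T}(0) \leq R_{T}(M, 0) + 16 L T / \sqrt{K}$.
\end{lemma}

\begin{proof}
Let $\mu$ be hard for lookahead $w$, or for lookahead $0$ in the case of the
second statement. Put $H = d \ln (3 \sqrt{K})$ and $N = \lceil 4 K H \rceil$,
so that $M = N^{K}$. Run the experiment of Section~\ref{section:experiment}
with $K$ blocks of length at most $b = \lceil T / K \rceil \leq 2 T / K$.

\emph{The summary.}
Let $X_{i}$ be the increment of $G_{t}(Y, B)$ over block $i$. It lies in the
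ball of radius $b$ in $\mathbb{R}^{d}$. By the usual volume bound, this ball
contains a $(b / \sqrt{K})$-net with at most $(3 \sqrt{K})^{d}$ points. Let
$Z_{i}$ be a net point nearest to $X_{i}$. Then $Z$ is an $H$-summary. Since
$\sqrt{N} - 1 \geq \sqrt{K H}$, Lemma~\ref{lemma:draft} gives
$\Pr(\hat{Z}_{i} \neq Z_{i}) \leq 1 / \sqrt{K}$ for every $i$.

\emph{The algorithm.}
We define an algorithm \Track{} with answers $a$. Let $X'_{i}$ be the increment
of $G_{t}(Y, a)$ over block $i$, and let
$e_{i} = \sum_{j \leq i} (X'_{j} - \hat{Z}_{j})$. \Track{} feeds each block to
\Draft{} once the block is over, so it knows $e_{i - 1}$ when block $i$ begins.
It cuts this block into at most $\lceil b / w \rceil$ segments of length at
most $w$. On each segment, it uses its lookahead to choose the answers that
minimize the inner product of $e_{i - 1}$ with its increment over the segment.
For the second statement, the segments are single rounds and no lookahead is
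needed.

\emph{The tracking error.}
By the first part of Lemma~\ref{lemma:draft}, $\hat{Z}_{i}$ is a possible value
of $Z_{i}$ for the actual requests $Y_{\leq i}$. Hence there is an answer
sequence $a^{*}$ whose increment $X^{*}_{i}$ on the requests of block $i$
satisfies $\| X^{*}_{i} - \hat{Z}_{i} \| \leq b / \sqrt{K}$. On each segment,
\Track{} could have copied $a^{*}$. This would reproduce the vectors $g$ of
$a^{*}$ in all rounds of the segment except possibly the first. Therefore
\[
\langle e_{i - 1}, X'_{i} - X^{*}_{i} \rangle
\, \leq \, \kappa \| e_{i - 1} \| \, ,
\]
where $\kappa = 2 \lceil b / w \rceil$. For the second statement we may take
$\kappa = 0$, because $g$ does not depend on the previous answer. Put
$\beta = \kappa + b / \sqrt{K}$. Since $\| X'_{i} - \hat{Z}_{i} \| \leq 2 b$,
\[
\| e_{i} \|^{2}
\, \leq \,
\| e_{i - 1} \|^{2} + 2 \beta \| e_{i - 1} \| + 4 b^{2}
\, \leq \,
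(\| e_{i - 1} \| + \beta)^{2} + 4 b^{2} \, .
\]
It follows by induction that $\| e_{i} \| \leq i \beta + 2 b \sqrt{i}$, as
$(i \beta + 2 b \sqrt{i - 1})^{2} + 4 b^{2} \leq (i \beta + 2 b \sqrt{i})^{2}$.
In particular, $\| e_{i} \| \leq K \kappa + 3 b \sqrt{K}$ for every $i$.

\emph{The regret.}
For a round $t$ in block $i$,
\[
\| G_{t}(Y, a) - G_{t}(Y, B) \|
\, \leq \,
2 b + \| e_{i - 1} \|
+ \sum_{j = 1}^{K} \| \hat{Z}_{j} - Z_{j} \|
+ \sum_{j = 1}^{K} \| Z_{j} - X_{j} \| \, .
\]
The first sum has expectation at most $2 b \sqrt{K}$, and the second is at most
$b \sqrt{K}$. Thus
\[
\Ex \max_{t} \| G_{t}(Y, a) - G_{t}(Y, B) \|
\, \leq \,
8 b \sqrt{K} + K \kappa
\, \leq \,
16 T / \sqrt{K} + K \kappa \, .
\]
For $\kappa = 2 \lceil b / w \rceil$, we have
$K \kappa \leq 4 T / w + 2 K \leq 4 T / w + 2 T / \sqrt{K}$. Both statements
now follow from \eqref{equation:dimension}, \eqref{equation:pred}, and the
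hardness of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:fixed}]
The upper bound is a special case of Theorem~\ref{theorem:main}. Let $M_{K}$ be
the number of predictors in Lemma~\ref{lemma:fixed}, so that
$\log M_{K} = O(K \log K)$ for fixed $d$. Letting $T \to \infty$ and then
$w \to \infty$ in that lemma gives
\[
\limsup_{T \to \infty} \frac{R_{T}(M_{K}, 0)}{T}
\, \geq \, \rho - \frac{18 L}{\sqrt{K}} \, .
\]
For $M \geq M_{2}$, the largest $K$ with $M_{K} \leq M$ is
$\Omega(\log M / \log \log M)$, and the lower bound follows from the
monotonicity of $R_{T}$. Smaller values of $M$ are covered by the hidden
constant, since $\rho \leq 4 L$.

For an allocation problem, Lemma~\ref{lemma:fixed} and the upper bound give
$\limsup_{T} \Lambda_{T}(0) / T \leq \rho + 16 L / \sqrt{K}$ for every $K$. On
the other hand, $\rho \leq \limsup_{T} \Lambda_{T}(0) / T$ by the definition of
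$\rho$.
\end{proof}

\appendix

\section{Tightness of the Simulations} \label{section:tight}

\begin{proof}[Proof of Theorem~\ref{theorem:tight}, first item]
Cut $[T]$ into blocks of length $w$, the last of which may be shorter. Outside
the last block, charge $1$ for each answer that differs from the first request
of the next block. Then $\OPT = 0$ and $\Lambda_{T}(w) = 0$.

Let the first requests of blocks $2, \dots, \eta + m + 1$ be independent
uniform bits, and let all other requests be $0$. The $2^{m}$ predictors
enumerate the values of the first $m$ of these bits and are $0$ elsewhere, so
one of them makes at most $\eta$ errors. Every online algorithm pays $w / 2$ in
expectation in each of the first $\eta + m$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:tight}, second item]
Let $n = 2 \lfloor w / 16 \rfloor$. By Hoeffding's inequality, a Hamming ball
of radius $w / 4$ covers at most an $e^{-w / 8}$ fraction of $\{0, 1\}^{w}$. A
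greedy choice therefore gives at least $e^{w / 8} \geq 2^{n}$ words at pairwise
distance at least $w / 4$. Assign distinct such words $c(X)$ to the sets
$X \subseteq [n]$, and write $c(i)$ for $c(\{i\})$.

Form $\lfloor T / (3 w) \rfloor$ consecutive phases of $3 w$ rounds, and let
the remaining rounds be free. If $x$ consists of the first $w$ answers of a
phase and $y$ of its last $w$ requests, then the phase costs
\[
\min \big\{ \Ham(x, c(X)) + \Ham(y, c(i))
\; : \; i \in X \subset [n], \ |X| = n / 2 \big\} \, .
\]
The total cost is $1$-Lipschitz. The offline cost of a phase is
$\min_{i} \Ham(y, c(i))$, and we call the smallest minimizer the \emph{index}
of $y$.

\emph{Lookahead.}
In each phase, let $y = c(i)$ for an independent uniform $i \in [n]$, and let
all other requests be $0$. Then $\OPT = 0$, and an algorithm with lookahead $w$
completes $x$ before it sees any part of $y$. At most one set $X$ satisfies
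$\Ham(x, c(X)) < w / 8$. The phase costs less than $w / 8$ only if this set
exists, has size $n / 2$, and contains $i$. Hence its expected cost is at least
$w / 16$, and
$\Lambda_{T}(w) \geq \lfloor T / (3 w) \rfloor \cdot w / 16 \geq T / 96$.

\emph{A perfect predictor.}
At the start of a phase, every predictor that has made no error so far votes
for the index of its own version of $y$. Answer $x = c(X)$, where $X$ consists
of the $n / 2$ indices with the most votes. If the index of the true $y$ is in
$X$, then the phase has no regret. Otherwise its regret is at most $w$, and the
true index received at most a $1 / (n / 2 + 1) \leq 16 / w$ fraction of the
votes. Only these voters can remain free of errors. The number of phases with
positive regret is therefore at most $\log M / \log (w / 16)$.

\emph{A predictor with errors.}
If $T < 6 w$, then there is a single phase, and if $M \leq w / 16$, then $X$
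can contain the votes of all predictors. Let $y'$ be the version of a predictor
with at most $\eta$ errors, and let $i'$ and $i$ be the indices of $y'$ and
$y$. The cost is at most
\[
\Ham(y, c(i'))
\, \leq \, \eta + \Ham(y', c(i'))
\, \leq \, \eta + \Ham(y', c(i))
\, \leq \, 2 \eta + \OPT(\sigma) \, . \qedhere
\]
\end{proof}

\end{document}
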